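\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Edge-based Synchronization over Signed Digraphs with Multiple Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers first-order agents that follow the signed consensus protocol over a fixed digraph without self-loops. Sekercioglu, Fontan, and Dimarogonas showed that the edge-based synchronization errors of such a network admit a strict quadratic Lyapunov function, and they classified the limits of the agents as bipartite consensus, trivial consensus, interval bipartite consensus, or bipartite containment. We give a short, self-contained proof of their whole theorem. A row-sum bound yields stability and convergence, and one maximum principle yields every case of the classification. No rank, multiplicity, or Jordan chain is computed, and no earlier consensus theorem is used. The proof allows arbitrary real edge weights and does not need digon sign-symmetry. The statements on stability and containment need no connectivity assumption. An exactly solved example illustrates the result.
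\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworks} in which agents both cooperate and compete are usually modeled by \textit{signed graphs}. Over a strongly connected signed digraph, first-order agents agree up to sign if the graph is \textit{structurally balanced}, and they converge to zero otherwise \cite{altafini}. Without strong connectivity, the outcome is decided by the \textit{leader groups}, the strongly connected components that receive no information from outside.

The possible outcomes have been studied extensively in node coordinates. Criteria for bipartite and trivial consensus are given in \cite{pmc}. Interval bipartite consensus is treated in \cite{interval}, and bipartite containment in \cite{meng,acc}. The account in \cite{dmd} writes the Laplacian in block triangular form, applies a gauge transformation to the leader block, and inverts the follower block. In edge coordinates, convergence was studied for strongly connected digraphs in \cite{du1} and for digraphs with a spanning tree in \cite{du2}.

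The closest work is that of Sekercioglu, Fontan, and Dimarogonas \cite{sfd}. Their main result \cite[Theorem 3]{sfd} covers one or several leader groups. It provides a strict Lyapunov function for the edge-based synchronization errors and describes the limits of the agents in five cases. Its proof rests on seven lemmas about ranks, null spaces, and gauge transformations, a nine-case table of multiplicities, the Jordan chains of the edge Laplacian, and the Lyapunov theorems of \cite{omas}. For containment it appeals to \cite{acc}.

In this note, we prove that theorem in full (Theorem~\ref{thm:main}) from two lemmas of a few lines each. There are three simplifications: (i) the zero eigenvalue of the edge Laplacian enters only through its spectral projection, so stability is proved without case distinctions; (ii) the weighted edge average is constant because it is a bounded polynomial in time, which replaces the study of Jordan chains; and (iii) all five cases follow from one maximum principle, applied to the limit of the agents or to a translate of it. Unlike the node-based route above, the last step needs no block decomposition, no inverse of a follower block, and no reduction to unsigned consensus. We neither use nor reprove the rank formulas of \cite{sfd}, which are of separate interest.

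The tools are classical, and the contribution is to show that they suffice. The eigenvalue bound in Lemma~\ref{lem:conv} is of Gershgorin type, as in \cite{altafini}, and its transfer to the edge Laplacian is the usual one, as in \cite[Lemma 4]{sfd}. That the maximum norm does not increase is known from \cite[Lemma 3]{pmc}. Lemma~\ref{lem:max} is a localized form of the stability criterion in \cite[Theorem 1]{pmc}, proved by Taussky's argument for diagonally dominant matrices \cite{taussky}. The splitting into an average and an error comes from \cite{pl}. Shifting the zero eigenvalue in the Lyapunov equation is the device of \cite{pls}, also used in \cite{omas}. All of the facts that we need are proved below.

\section{Preliminaries}\label{sec:prelim}
\textit{Notation:} We write $|\cdot|$ for the modulus and the Euclidean norm. The symbol $\|\cdot\|_\infty$ stands for the maximum norm of a vector and for the induced matrix norm, which is the largest absolute row sum. The null space of a matrix $B$ is $\mathcal N(B)$, and $b_1,\dots,b_N$ is the standard basis of $\mathbb R^N$.

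Let $\mathcal G_s$ be a signed digraph with nodes $\nu_1,\dots,\nu_N$, edges $\varepsilon_1,\dots,\varepsilon_M$, $M\geq1$, and no self-loops. An edge $(\nu_j,\nu_i)$ carries information from $\nu_j$ to $\nu_i$. It has a real weight $a_{ij}\neq0$ and a sign $\sigma_{ij}:=\operatorname{sign}(a_{ij})$. If there is no such edge, $a_{ij}=0$.

A \textit{leader group} is a strongly connected component (SCC) that no edge enters from outside. It is called a \textit{root node} if it has one node, and a \textit{rooted SCC} otherwise. The set $\mathcal L$ indexes the nodes of all leader groups, and $\mathcal F$ indexes the remaining nodes, the followers. Since the SCCs form an acyclic digraph, every node can be reached from some leader group. If $\mathcal G_s$ contains a directed spanning tree, there is exactly one leader group, because each leader group must contain the root of the tree.

The digraph, or one of its leader groups, is \textit{structurally balanced} (SB) if its nodes can be given signs $d_i\in\{\pm1\}$ such that $\sigma_{ij}=d_id_j$ on each of its edges. Otherwise it is \textit{structurally unbalanced} (SUB). In particular, a root node is an SB leader group.

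The signed Laplacian $L_s$ is defined by
\begin{equation}\label{eq:L}
(L_sz)_i=\sum_{j=1}^N|a_{ij}|\,(z_i-\sigma_{ij}z_j).
\end{equation}
If $\mathcal G_s$ is SB, we fix a vector $d$ of signs as above. Then $L_sd=0$ by \eqref{eq:L}.

For $\varepsilon_k=(\nu_j,\nu_i)$, the $k$th column of the incidence matrix $E_s$ is $b_j-\sigma_{ij}b_i$, and that of the in-incidence matrix $E_{s\odot}$ is $-a_{ij}b_i$. For weights $\pm1$ these are the matrices of \cite{sfd}. We have
\begin{equation}\label{eq:fact}
L_s=E_{s\odot}E_s^\top,\qquad L_{e_s}:=E_s^\top E_{s\odot},
\end{equation}
where the first identity follows by summing over the edges and the second defines the signed edge Laplacian.

\section{Model and Problem Formulation}
The agents obey $\dot x_i=u_i$, where $x_i\in\mathbb R$ and $u_i=-k_1\sum_j|a_{ij}|(x_i-\sigma_{ij}x_j)$ with $k_1>0$. In vector form,
\begin{equation}\label{eq:x}
\dot x=-k_1L_sx.
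\end{equation}
By \eqref{eq:fact}, the edge states $e:=E_s^\top x$ satisfy
\begin{equation}\label{eq:e}
\dot e=-k_1L_{e_s}e.
\end{equation}

Let $\Pi$ be the projection onto the generalized null space of $L_{e_s}$ along its other generalized eigenspaces, with $\Pi=0$ if $L_{e_s}$ is invertible. The matrix $\Pi$ is real and commutes with $L_{e_s}$. It is the matrix written $\sum_{i=1}^{\xi}v_{r_i}v_{l_i}^\top$ in \cite{sfd}, where the $v_{r_i}$ are the vectors of a Jordan basis that belong to the eigenvalue zero and the $v_{l_i}$ are the corresponding vectors of the dual basis. The \textit{weighted edge average} and the \textit{synchronization error} are
\begin{equation}\label{eq:split}
e_m:=\Pi e,\qquad \bar e:=(I-\Pi)e.
\end{equation}
Since $\Pi$ commutes with $L_{e_s}$, both solve \eqref{eq:e}. The error system is therefore
\begin{equation}\label{eq:err}
\dot{\bar e}=-k_1L_{e_s}\bar e,\qquad \bar e\in\mathcal N(\Pi).
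\end{equation}

Following \cite{sfd}, we say that the agents achieve:
\begin{itemize}
\item \textit{bipartite consensus} if, for every edge $(\nu_j,\nu_i)$,
\begin{equation}\label{eq:BC}
\lim_{t\to\infty}[x_i(t)-\sigma_{ij}x_j(t)]=0;
\end{equation}
\item \textit{trivial consensus} if $\lim_{t\to\infty}x(t)=0$;
\item \textit{interval bipartite consensus}, with bound $\theta$, if
\begin{equation}\label{eq:IBC}
\lim_{t\to\infty}x_i(t)\in[-\theta,\theta],\qquad i\leq N;
\end{equation}
\item \textit{bipartite containment} if, for every $j\in\mathcal F$,
\begin{equation}\label{eq:cont}
\lim_{t\to\infty}\Big[|x_j(t)|-\max_{i\in\mathcal L}|x_i(t)|\Big]\leq0
\end{equation}
and, when $\mathcal G_s$ is SB, also
\begin{equation}\label{eq:contSB}
\lim_{t\to\infty}\Big[x_j-\max_{i\in\mathcal L}s_ix_i\Big]\Big[x_j-\min_{i\in\mathcal L}s_ix_i\Big]\leq0.
\end{equation}
Here $s_i:=d_id_j$ is $1$ if $\nu_i$ and $\nu_j$ are in the same camp, and $-1$ otherwise.
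\end{itemize}

\begin{remark}
The state space $\mathcal N(\Pi)$ in \eqref{eq:err} is imposed by the definition \eqref{eq:split}, and the proof in \cite{sfd} uses it too. It cannot be replaced by $\mathbb R^M$ when $L_{e_s}$ is singular, since \eqref{eq:e} then has nonzero equilibria. The sign convention for each edge state is immaterial, because changing the sign of a column in both $E_s$ and $E_{s\odot}$ preserves the factorization of $L_s$.
\end{remark}

\section{Properties of the Signed Laplacians}
Throughout this section, $\mathcal G_s$ is any signed digraph as in Section~\ref{sec:prelim}.

\subsection{Spectral properties and convergence}
\begin{lemma}\label{lem:conv}
The nonzero eigenvalues of $L_s$ and of $L_{e_s}$ have positive real parts. Every solution of \eqref{eq:x} converges exponentially to a vector $x^*\in\mathcal N(L_s)$.
\end{lemma}
\begin{proof}
Let $\delta:=\max_i\sum_j|a_{ij}|>0$ and $W:=\delta I-L_s$. Every absolute row sum of $W$ equals $\delta$, so $\|W\|_\infty=\delta$. Hence each eigenvalue $\lambda$ of $L_s$ satisfies $|\delta-\lambda|\leq\delta$, that is, $|\lambda|^2\leq2\delta\operatorname{Re}\lambda$. If $L_{e_s}v=\lambda v\neq0$, then $w:=E_{s\odot}v$ is nonzero and $L_sw=\lambda w$ by \eqref{eq:fact}. This proves the first statement.

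Every solution of \eqref{eq:x} is bounded on $t\geq0$, because
\[
\|\exp(-tL_s)\|_\infty=\exp(-\delta t)\,\|\exp(tW)\|_\infty\leq1.
\]
Its component in the generalized null space of $L_s$ is a polynomial solution of \eqref{eq:x}, and its other components decay exponentially by the first statement. The polynomial is thus bounded, so it is a constant $x^*$. Being a constant solution, it satisfies $L_sx^*=0$.
\end{proof}

\subsection{On the null vectors of the signed Laplacian}
\begin{lemma}[Maximum principle]\label{lem:max}
If $z\in\mathbb R^N$ is nonzero and $L_sz=0$, then there is an SB leader group at all of whose nodes $|z_i|=\|z\|_\infty$.
\end{lemma}
\begin{proof}
Scale $z$ so that $\|z\|_\infty=1$, and let $S$ be the set of nodes $\nu_i$ with $|z_i|=1$. For $\nu_i\in S$,
\[
0=z_i(L_sz)_i=\sum_j|a_{ij}|\,(1-\sigma_{ij}z_iz_j).
\]
No term is negative, so all terms vanish. Thus every edge $(\nu_j,\nu_i)$ ending in $S$ has $\nu_j\in S$ and $\sigma_{ij}=z_iz_j$. It follows that $S$ contains every node from which $S$ can be reached, and hence an entire leader group. The signs $z_i$ show that this group is SB.
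\end{proof}

\subsection{Lyapunov equation for the edge Laplacian}
Let $H:=L_{e_s}+\Pi$. On the range of $\Pi$, the matrix $H$ is the identity plus a nilpotent map. On $\mathcal N(\Pi)$, its eigenvalues are the nonzero eigenvalues of $L_{e_s}$. By Lemma~\ref{lem:conv}, $\exp(-tH)$ therefore decays exponentially. For any $Q=Q^\top>0$, the matrix
\begin{equation}\label{eq:P}
P:=\int_0^\infty\exp(-tH^\top)\,Q\,\exp(-tH)\,dt
\end{equation}
is symmetric and positive definite, and integrating the derivative of the integrand gives
\begin{equation}\label{eq:lyap}
PH+H^\top P=Q.
\end{equation}

\section{Exponential Stability}
We now state and prove the theorem. As in Lemma~\ref{lem:conv}, $x^*$ denotes the limit of $x(t)$.

\begin{thm}\label{thm:main}
Let $\mathcal G_s$ be a signed digraph with real weights and no self-loops, and let $k_1>0$. For every $Q=Q^\top>0$ there is $P=P^\top>0$ such that, along \eqref{eq:err},
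\begin{equation}\label{eq:V}
V(\bar e):=\tfrac12\bar e^\top P\bar e>0,\qquad
\dot V(\bar e)=-\tfrac12k_1\bar e^\top Q\bar e<0
\end{equation}
for all nonzero $\bar e\in\mathcal N(\Pi)$. The set $\{\bar e=0\}$ is globally exponentially stable for \eqref{eq:err}. Along every solution of \eqref{eq:x}, $e_m$ is constant and
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}e(t)=\Pi E_s^\top x(0).
\end{equation}
If $\mathcal G_s$ contains a directed spanning tree, the following hold.
\begin{enumerate}
\item[(i)] If $\mathcal G_s$ is SB, the agents achieve bipartite consensus, and $x^*=cd$ for some $c\in\mathbb R$.
\item[(ii)] If the leader group is a SUB rooted SCC, the agents achieve trivial consensus.
\item[(iii)] If $\mathcal G_s$ is SUB and the leader group is a root node or an SB rooted SCC, the agents achieve interval bipartite consensus, with $\theta=|x_i^*|$ for every $i\in\mathcal L$.
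\end{enumerate}
For any number of leader groups, the following hold.
\begin{enumerate}
\item[(iv)] The agents achieve bipartite containment: \eqref{eq:cont} holds, and so does \eqref{eq:contSB} if $\mathcal G_s$ is SB.
\item[(v)] If all leader groups are SUB rooted SCCs, the agents achieve trivial consensus.
\end{enumerate}
\end{thm}

\begin{proof}
Take $P$ from \eqref{eq:P}. Since $\Pi\bar e=0$, we have $\dot{\bar e}=-k_1H\bar e$, so \eqref{eq:lyap} gives \eqref{eq:V}. Hence $\dot V\leq-k_1\lambda_{\min}(Q)V/\lambda_{\max}(P)$, which proves global exponential stability.

The average $e_m$ solves \eqref{eq:e} in the range of $\Pi$, where $L_{e_s}$ is nilpotent, so it is a polynomial in $t$. By Lemma~\ref{lem:conv}, $e_m=\Pi E_s^\top x$ is bounded, so it is constant. As $\bar e\to0$, \eqref{eq:limit} follows.

For the five items we apply Lemma~\ref{lem:max} to $x^*$ or, when $\mathcal G_s$ is SB, to $x^*-cd$ with $c\in\mathbb R$. These vectors lie in $\mathcal N(L_s)$. Recall that in (i)--(iii) the leader group is unique.

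\textbf{(i)} Pick $r\in\mathcal L$ and let $c:=d_rx_r^*$. Then $x^*-cd$ vanishes at a node of the only leader group, so it is zero by Lemma~\ref{lem:max}. Since $d_i=\sigma_{ij}d_j$ on every edge, \eqref{eq:BC} holds.

\textbf{(ii), (v)} There is no SB leader group, so $x^*=0$ by Lemma~\ref{lem:max}.

\textbf{(iii)} Let $\theta:=\|x^*\|_\infty$, so that \eqref{eq:IBC} holds. Then $|x_i^*|=\theta$ for all $i\in\mathcal L$, by Lemma~\ref{lem:max} if $x^*\neq0$ and trivially otherwise.

\textbf{(iv)} By Lemma~\ref{lem:max}, every $z\in\mathcal N(L_s)$ satisfies $|z_j|\leq\max_{i\in\mathcal L}|z_i|$ for all $j$. For $z=x^*$ this is \eqref{eq:cont}. If $\mathcal G_s$ is SB, write the convex hull of $\{d_ix_i^*:i\in\mathcal L\}$ as $[c-\rho,c+\rho]$. For $z=x^*-cd$ the same inequality reads $|d_jx_j^*-c|\leq\rho$, so $d_jx_j^*$ lies in that hull. Multiplying by $d_j$ shows that $x_j^*$ lies in the convex hull of $\{s_ix_i^*:i\in\mathcal L\}$, which is \eqref{eq:contSB}.
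\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 3]{sfd}, with the same numbering of the items, and the edge limit \eqref{eq:limit} obtained in its proof. That theorem assumes weights $\pm1$, digon sign-symmetry ($a_{ij}a_{ji}\geq0$), and either a spanning tree or several leader groups with paths to the followers. Of these assumptions we use only the spanning tree, and only in (i)--(iii). In Item (iii), \cite{sfd} asks for some $\theta>0$, whereas we identify the least bound as the common limiting modulus of the leaders. If this modulus is zero, every $\theta>0$ will do.
\end{remark}

\section{Numerical Example}
Let $k_1=1$ and consider four agents with edges
\begin{gather*}
\varepsilon_1=(\nu_1,\nu_2),\quad \varepsilon_2=(\nu_2,\nu_1),\quad \varepsilon_3=(\nu_1,\nu_3),\\
\varepsilon_4=(\nu_2,\nu_3),\quad \varepsilon_5=(\nu_4,\nu_3).
\end{gather*}
The edge $\varepsilon_4$ has weight $-1$ and the others have weight $1$. This digraph is SUB. Its leader groups are the SB rooted SCC $\{\nu_1,\nu_2\}$ and the root node $\nu_4$. The edge Laplacian
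\[
L_{e_s}=\begin{bmatrix}
1&-1&0&0&0\\
-1&1&0&0&0\\
0&-1&1&-1&1\\
-1&0&-1&1&-1\\
0&0&1&-1&1
\end{bmatrix}
\]
has eigenvalues $0,0,0,2,3$ and rank $3$, so its zero eigenvalue is not semisimple.

For $x(0)=[3,1,4,3]^\top$, the solution is
\[
x(t)=x^*+\exp(-2t)[1,-1,2,0]^\top+\exp(-3t)[0,0,1,0]^\top
\]
with $x^*=[2,2,1,3]^\top$. The edge average is the constant $e_m=[0,0,1,3,2]^\top$, and
\begin{align*}
\bar e(t)={}&\exp(-2t)[2,-2,-1,1,-2]^\top\\
&-\exp(-3t)[0,0,1,-1,1]^\top.
\end{align*}
The largest modulus in $x^*$ occurs at the root node, in agreement with Lemma~\ref{lem:max}, and the follower $\nu_3$ satisfies \eqref{eq:cont}.

The example also shows why the proof uses the boundedness of $x$. The function $[1,1,t,t,0]^\top$ solves \eqref{eq:e} and stays in the range of $\Pi$, so \eqref{eq:e} alone does not make $e_m$ constant. This solution does not come from any state of the agents, since $e=E_s^\top x$ forces $e_1+e_2=0$.

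\section{Conclusion}
We proved the edge-based synchronization theorem of \cite{sfd} from a row-sum bound and a maximum principle. The first gives the strict Lyapunov function and the limits of the edge states, and the second gives the five asymptotic behaviors of the agents. The proof applies to first-order agents over any fixed weighted signed digraph without self-loops. Switching topologies and constrained agents are not covered.

\end{document}
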